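\documentclass[wcp]{jmlr}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{mathtools}

\def\x{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\def\I{\mathbf{1}}
\def\Opt{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sign}

\title[CeNiP]{CeNiP: Optimal Learning From Arbitrarily Noisy Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much label error is forced by noise in pairwise similar/dissimilar data. We allow the flip probability to depend on the pair in any way, provided that its average is at most $\eta$. For ordinary labels with such noise, the optimal classification error is known to be $\eta$. For pairwise labels, we show that it is exactly $(1-\sqrt{1-4\eta})/4$ for every $\eta<2/9$. This is half the error guaranteed by minimizing the pairwise 0-1 risk. At $\eta=2/9$, the optimal error jumps from $1/6$ to $2/9$. Beyond that point it equals $\eta$ at infinitely many noise rates and stays within $1/32$ of $\eta$ at all others. Below the jump, we give a learner that comes within $\epsilon$ of the optimum using $O(d/\epsilon^2)$ pairs for any class of VC dimension $d$. The main tool is a new sharp inequality for weighted families of events.
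\end{abstract}
\begin{keywords}
Pairwise comparisons, non-uniform noise, robust learning, minimax error
\end{keywords}

\section{Introduction}
An annotator who cannot name the class of an example can often say whether two examples share a class. Such similar/dissimilar (SD) labels are enough to train a binary classifier. \citet{bao18} and \citet{shimada21} give unbiased risk estimators for pairwise data. \citet{bao22} show that a classifier with error $R$ on clean pairs has error $(1-\sqrt{1-2R})/2$ on single examples, up to the naming of the two classes.

SD labels are often wrong. \citet{dan21} handle this by loss correction and by weighting. \citet{rolnip} propose RoLNiP, which uses the symmetric losses of \citet{ghosh15}. In these works the flip probability depends only on the clean labels. However, annotators may err mostly on particular pairs. \citet{rolnip} introduce a general model with a separate flip probability for each pair, but analyze only its uniform and SD conditional cases. They also observe that noise in the SD labels induces noise in the class labels. We ask for the size of this effect in the general model. \emph{If a fraction $\eta$ of the comparisons is wrong, what fraction of the examples must be misclassified?}

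For ordinary labels, the corresponding question is settled. \citet{bshouty02} show that the optimal error of deterministic classifiers is $2\eta$. \citet{cesa99} show that randomized classifiers help under malicious noise. \citet{blanc26} shows that their optimal error under adversarial label flips is $\eta$. For pairwise data, \citet{chierichetti22} study clustering when a vanishing fraction of the comparisons is flipped adversarially. \citet{liu22} allow an $\epsilon$ fraction of corrupted items, at a cost of $O(\epsilon)$ in error. These results do not give sharp constants at a fixed rate of adversarial flips.

Two upper bounds for our question follow from existing work. (a) Minimizing the noisy pairwise 0-1 risk gives clean pairwise error at most $2\eta$. The identity of \citet{bao22} turns this into error $(1-\sqrt{1-4\eta})/2$ for $\eta\le1/4$. (b) One can learn the similarity function by the method of \citet{blanc26} and compare every example with one pivot example, as in \citet{bansal04}. This gives error $\eta$. We show that neither bound is optimal for $0<\eta<2/9$. Our learner finds one randomized classifier that is close to every classifier that could have produced the data. We call it \emph{CeNiP} ({\bf Ce}ntering with {\bf N}o{\bf i}sy {\bf P}airs).

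\subsubsection*{Our Contributions:}
\begin{enumerate}
\item We study the optimal error under non-uniform SD label noise of average rate $\eta$ (Theorem~\ref{thm:main}).
\begin{itemize}
\item {\bf Noise Rates Below $2/9$:} The optimal error is exactly $(1-\sqrt{1-4\eta})/4$.
\item {\bf Noise Rates From $2/9$ Onward:} The optimal error is discontinuous at $2/9$. It equals $\eta$ there and at infinitely many larger rates. At the remaining rates we determine it only to within $1/32$.
\end{itemize}
\item We prove an extremal inequality for families of events (Lemma~\ref{lem:key}), from which the upper bound follows.
\item We give a finite-sample guarantee for CeNiP (Theorem~\ref{thm:sample}). It needs no class prior and only an upper bound on the noise rate.
\item We show that SD risk minimization with symmetric losses can have error $\eta/|\pi_+-\pi_-|$ under this noise, where $\pi_\pm$ are the class priors (Proposition~\ref{prop:sym}).
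\end{enumerate}

\section{Learning with Non-Uniformly Noisy SD Data}
Let $\D$ be an unknown distribution on the instance space $\X$. Let $\F$ be a known class of functions $\X\to\{+1,-1\}$ with finite VC dimension $d\ge1$, satisfying the usual measurability conditions. The class label of $\x$ is $f^*(\x)$ for an unknown $f^*\in\F$. A pair consists of two independent draws $\x,\x'$ from $\D$, and its clean SD label is $\tau=f^*(\x)f^*(\x')$.

\subsection{Non-Uniform SD Label Noise}
The learner sees independent triples $(\x_i,\x_i',\tilde\tau_i)$. Given the pair, $\tilde\tau=-\tau$ with probability $\eta_{\x,\x'}\in[0,1]$, and $\tilde\tau=\tau$ otherwise. The flip probabilities are unknown and may depend on $\D$ and $f^*$. We assume only that
\[
\eta^*:=\E[\eta_{\x,\x'}]\le\eta
\]
for a known $\eta\le1/2$. In particular, some pairs may always be labeled wrongly.

\subsection{Robustness Criterion}
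A randomized classifier is a function $h:\X\to[-1,1]$. It predicts $\sigma\in\{\pm1\}$ at $\x$ with probability $(1+\sigma h(\x))/2$. Write $\langle h,f\rangle=\E[h(\x)f(\x)]$. Then $h$ disagrees with $f$ with probability $\dist(h,f)=(1-\langle h,f\rangle)/2$. Since $f^*$ and $-f^*$ give the same SD labels, we follow \citet{bao22} and use
\[
\err(h)=\min\{\dist(h,f^*),\dist(h,-f^*)\}=\frac{1-|\langle h,f^*\rangle|}{2}.
\]
If the majority class is known and $|\pi_+-\pi_-|>2\err(h)$, then the sign of $\E[h(\x)]$ gives the correct class names.

The \emph{optimal error} at noise rate $\eta$ is
\[
\Opt(\eta)=\sup_{\F}\ \lim_{N\to\infty}\ \inf_{\text{learners using $N$ pairs}}\ \ \sup_{\D,\,f^*,\,\eta^*\le\eta}\ \E[\err(h)].
\]
The first supremum is over all classes of finite VC dimension, and the last one includes all choices of the flip probabilities.

\subsection{How Much Label Error Does SD Label Noise Cause?}
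For $\eta\le1/4$, define
\[
r(\eta)=\frac{1-\sqrt{1-4\eta}}{4},\qquad \lambda(\eta)=\frac{1}{1+\sqrt{1-4\eta}}.
\]
These satisfy $2r(1-2r)=\eta$, $r=\lambda\eta$ and $1/\lambda=2(1-2r)$. For $\eta<2/9$, we have $r<1/6$ and $1/2\le\lambda<3/4$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] If $0\le\eta<2/9$, then $\Opt(\eta)=r(\eta)$.
\item[(b)] $\Opt(\eta)=\eta$ if $\eta=\frac14(1-q^{-2})$ for an odd $q\ge3$, or if $\eta=\frac12\big(1-\binom{2m}{m}4^{-m}\big)$ for an integer $m\ge1$. These rates are $\frac29,\frac6{25},\frac{12}{49},\ldots$ and $\frac14,\frac5{16},\frac{11}{32},\ldots$
\item[(c)] If $2/9\le\eta\le1/2$, then $\eta-1/32\le\Opt(\eta)\le\eta$.
\end{enumerate}
\end{theorem}

Thus, a small rate of wrong comparisons does half the harm of the same rate of wrong labels. The ratio rises to $3/4$ as $\eta$ approaches $2/9$, and then jumps to $1$. Section~\ref{sec:upper} proves the upper bound in (a), and Section~\ref{sec:lower} completes the proof.

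\section{Robust Learning for Noise Rates Below $2/9$}\label{sec:upper}
A simple calculation, given in the proof of Theorem~\ref{thm:center}, shows that two classifiers which both explain the data are within distance $2r(\eta)$ of each other, up to sign. We need one classifier within distance $r(\eta)$ of all of them. This does not follow from the bound on the diameter, because the radius of a set of classifiers can be almost as large as its diameter. The next lemma provides the additional structure.

\subsection{An Inequality for Families of Events}
\begin{lemma}\label{lem:key}
Let $P$ be a probability distribution on a finite set. Let $(A_i)_{i\in T}$ be finitely many events with $P(A_i)\le1/2$, and let $\nu_i>0$ be weights. Suppose that $s=\sum_i\nu_i\I_{A_i}$ satisfies $s\le b$ everywhere, where $b>0$. Then
\[
\sum_{i,k\in T}\nu_i\nu_k\,\big[2P(A_i\triangle A_k)-1\big]_+\ \le\ 2b\,\E_P[s].
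\]
\end{lemma}
\begin{proof}
By scaling the weights, we may take $b=1$. In this proof, $\E$ means $\E_P$. Define
\begin{gather*}
p_i=P(A_i),\qquad m_i=1-2p_i\ge0,\qquad w_{ik}=[2P(A_i\triangle A_k)-1]_+,\\
W_i=\sum_k\nu_kw_{ik},\qquad g_i=W_i-2p_i.
\end{gather*}
We must show that $\sum_i\nu_ig_i\le0$. Call $i$ and $k$ neighbors if $w_{ik}>0$, and let $N_i$ be the set of neighbors of $i$. Write $\nu(U)=\sum_{i\in U}\nu_i$. For neighbors,
\begin{equation}\label{eq:w}
w_{ik}=2P(A_k\setminus A_i)-2P(A_k\cap A_i)-m_i,
\end{equation}
and the same formula holds with $i$ and $k$ exchanged. Since $s\le1$, every function $\psi\ge0$ satisfies
\begin{equation}\label{eq:cover}
\sum_k\nu_k\E[\psi\I_{A_k}]\le\E[\psi].
\end{equation}

\medskip\noindent{\bf Step 1: If $i$ and $j$ are neighbors, then $g_i+g_j\le0$.}
Let $B_i=A_i\setminus A_j$, $B_j=A_j\setminus A_i$, $O=(A_i\cup A_j)^c$ and $v=P(A_i\cap A_j)$. Then $m_i+m_j=2P(O)-2v$. We claim that, for every $k$,
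\begin{equation}\label{eq:pair}
\begin{split}
w_{ik}+w_{jk}\le{}&(2P(B_j)-m_i)P(A_k\mid B_j)+(2P(B_i)-m_j)P(A_k\mid B_i)\\
&+(2P(O)+2v)P(A_k\mid O).
\end{split}
\end{equation}
If $P(O)=0$, then $v=0$, and we read $P(A_k\mid O)$ as $0$. The first two coefficients are positive, by eq.(\ref{eq:w}) applied to $w_{ij}>0$. So the claim holds if $k$ is a neighbor of neither $i$ nor $j$. If $k$ is a neighbor of $i$ only, then
\begin{align*}
w_{ik}&\le2P(A_k\cap B_j)+2P(A_k\cap O)-m_i\\
&\le(2P(B_j)-m_i)P(A_k\mid B_j)+2P(O)P(A_k\mid O).
\end{align*}
The case of $j$ only is symmetric. If $k$ is a neighbor of both, we add the two instances of eq.(\ref{eq:w}). The contributions of $B_i$ and $B_j$ cancel, and we get
\[
w_{ik}+w_{jk}\le4P(A_k\cap O)-(m_i+m_j)\le(4P(O)-m_i-m_j)P(A_k\mid O).
\]
This is the last term of eq.(\ref{eq:pair}), so the claim holds. Summing it with weights $\nu_k$ and using eq.(\ref{eq:cover}) gives $W_i+W_j\le2-m_i-m_j=2p_i+2p_j$.

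\medskip\noindent{\bf Step 2: The indices with $g_i>0$.}
Let $Q=\{i:g_i>0\}$. By Step 1, no two members of $Q$ are neighbors. Let $i\in Q$. Since $w_{ik}\le2p_i$, we have $2p_i<W_i\le2p_i\nu(N_i)$. Thus,
\begin{equation}\label{eq:degree}
\nu(N_i)>1.
\end{equation}
Now let $U\subseteq Q$ and $u=\sum_{k\in U}\nu_k\I_{A_k}$. The sets $N_i$ and $U$ are disjoint, so $\sum_{k\in N_i}\nu_k\I_{A_k}\le1-u$. Then eq.(\ref{eq:w}) and eq.(\ref{eq:degree}) give $2p_i<W_i\le2\E[(1-u)\I_{A_i^c}]-m_i$. That is,
\begin{equation}\label{eq:room}
\E[(1-u)\I_{A_i^c}]>1/2.
\end{equation}

\medskip\noindent{\bf Step 3: If $j\notin Q$ and $U=Q\cap N_j$, then}
\begin{equation}\label{eq:star}
g_j+\sum_{i\in U}\nu_ig_i\le0.
\end{equation}
We have $g_j\le0$, and $g_i\le-g_j$ for $i\in U$ by Step 1. This proves eq.(\ref{eq:star}) when $\nu(U)\le1$. So assume that $\nu(U)>1$, and let $u$ be as in Step 2.

Let $B$ be either $A_j$ or $A_j^c$. Put
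\[
\beta=[1/2-P(B)]_+,\qquad a_i=P(A_i\setminus B),\qquad a=\sum_{i\in U}\nu_ia_i=\E[u\I_{B^c}].
\]
Thus, $\beta=m_j/2$ for $B=A_j$, and $\beta=0$ for $B=A_j^c$. In both cases, $a_i\ge\beta$ for $i\in U$, by eq.(\ref{eq:w}). We first construct a function $\psi\ge0$ with $\E[\psi]=a-\beta$ such that
\begin{equation}\label{eq:move}
\sum_{i\in U}\nu_iw_{ik}\le2\E[\psi\I_{A_k}]+2P(A_k\setminus B)+[2P(B)-1]_+\qquad\text{for every }k\in T.
\end{equation}
The idea is to move the parts of the events $A_i$ that lie outside $B$ into unused space inside $B$.

For $i\in U$, let $\kappa_i=a_i/\max(a_i,a)$, with $\kappa_i=0$ if $a_i=0$. Then $\kappa_i\le1$ and $\sum_{U}\nu_i\kappa_i\le1<\nu(U)$. So we can choose $t_i\in[\kappa_i,1]$ with $\sum_U\nu_it_i=1$. The quantity $\E[(1-u)\I_{A_i^c}\I_{B^c}]$ is at most $P(B^c)-a_i$ and at most $P(B^c)-a$. Subtracting it from eq.(\ref{eq:room}) gives
\[
\E[(1-u)\I_{B\setminus A_i}]\ge\max(a_i,a)-\beta.
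\]
Hence $\kappa_i\E[(1-u)\I_{B\setminus A_i}]\ge a_i-\kappa_i\beta\ge a_i-t_i\beta\ge0$. Therefore, there are functions $\psi_i$ with
\[
0\le\psi_i\le\kappa_i(1-u)\I_{B\setminus A_i},\qquad \E[\psi_i]=a_i-t_i\beta.
\]
Let $\psi=\sum_U\nu_i\psi_i$, so that $\E[\psi]=a-\beta$. Let $\phi_i=\I_{A_i\cap B}+\psi_i$. By construction, $0\le\phi_i\le\I_B$ and $\sum_U\nu_i\phi_i\le\I_B$.

Fix $k$. Let $U'=U\cap N_k$ and $\theta=\min\{1,\nu(U')\}$. For $i\in U'$, eq.(\ref{eq:w}) gives
\begin{align*}
w_{ik}&\le2P(A_i\setminus A_k)-m_k\le2a_i+2P\big((A_i\cap B)\setminus A_k\big)-m_k\\
&=2t_i\beta+2\E[\psi_i\I_{A_k}]+2\E[\phi_i\I_{A_k^c}]-m_k.
\end{align*}
We sum this over $U'$ with weights $\nu_i$. Using $\sum_{U'}\nu_it_i\le\theta$, $\sum_{U'}\nu_i\phi_i\le\theta\I_B$ and $\nu(U')m_k\ge\theta m_k$, we get
\[
\sum_{i\in U}\nu_iw_{ik}\le2\E[\psi\I_{A_k}]+\theta\big(2\beta+2P(B\setminus A_k)-m_k\big).
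\]
The factor multiplying $\theta$ equals $2P(A_k\setminus B)+[2P(B)-1]_+$, which is nonnegative. Since $\theta\le1$, this proves eq.(\ref{eq:move}).

We now deduce eq.(\ref{eq:star}). The neighbors of members of $U$ lie in $T_0=T\setminus N_j$ or in $T_1=N_j\setminus U$. Apply eq.(\ref{eq:move}) with $B=A_j$ for $k\in T_0$, and with $B=A_j^c$ for $k\in T_1$. The expectations of the two functions $\psi$ add up to $\sum_U\nu_ip_i-m_j/2$. Thus, by eq.(\ref{eq:cover}),
\[
\sum_{i\in U}\nu_iW_i\le2\sum_{i\in U}\nu_ip_i-m_j+2\sum_{k\in T_0}\nu_kP(A_k\setminus A_j)+\sum_{k\in T_1}\nu_k\big(2P(A_k\cap A_j)+m_j\big).
\]
On the other hand, eq.(\ref{eq:w}) and $\nu(U)>1$ give
\[
W_j\le2\sum_{k\in N_j}\nu_kP(A_k\setminus A_j)-\sum_{k\in T_1}\nu_k\big(2P(A_k\cap A_j)+m_j\big)-m_j.
\]
Adding the two bounds and using eq.(\ref{eq:cover}) once more, we get
\[
W_j+\sum_{i\in U}\nu_ig_i\le2(1-p_j)-2m_j=2p_j.
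\]
This is eq.(\ref{eq:star}).

\medskip\noindent{\bf Step 4: Summation.}
Multiply eq.(\ref{eq:star}) by $\nu_j$ and sum over $j\notin Q$. With eq.(\ref{eq:degree}), this gives
\[
\sum_{j\notin Q}\nu_jg_j\le-\sum_{i\in Q}\nu_i\,\nu(N_i)\,g_i\le-\sum_{i\in Q}\nu_ig_i,
\]
as required.
\end{proof}

The constant $2$ cannot be lowered. Equality holds, with unit weights, whenever two or three events of probability at most $1/2$ partition the space. Step 1 is modeled on the degree-sum proof of Mantel's theorem. However, our graph may contain triangles, and the events may have very different sizes. This is why Steps 2--4 are needed.

\subsection{One Classifier Close to All Candidates}
Let $P$ be a finitely supported distribution on $\{\pm1\}$-valued classifiers. Define
\[
G_P(\x,\x')=\E_{f\sim P}[f(\x)f(\x')],\qquad J(P)=\E_{\x,\x'}\left[\frac{1-|G_P(\x,\x')|}{2}\right].
\]
Whichever SD label a pair receives, a classifier drawn from $P$ contradicts it with probability at least $(1-|G_P|)/2$. So $J(P)$ is a lower bound on the average noise rate needed to make all these classifiers produce the same data. In the next theorem, $c(f)$ stands for the noise rate needed to explain the data by $f$. As in \citet{blanc26}, we use the minimax theorem to pass to a distribution over targets.

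\begin{theorem}\label{thm:center}
Let $\eta<2/9$. Let $V$ be a finite set of $\{\pm1\}$-valued classifiers, and let $f_0\in V$ satisfy $\dist(f_0,f)\le1/2$ for all $f\in V$. Let $c:V\to[0,\eta]$ satisfy
\begin{equation}\label{eq:cost}
J(P)\le\E_{f\sim P}[c(f)]\qquad\text{for every distribution $P$ on $V$.}
\end{equation}
Then there is a randomized classifier $h$ with $\dist(h,f)\le\lambda(\eta)\,c(f)\le r(\eta)$ for all $f\in V$.
\end{theorem}
\begin{proof}
Write $r=r(\eta)$ and $\lambda=\lambda(\eta)$. Let $f\in V$ and $z=\dist(f_0,f)$. The uniform distribution on $\{f_0,f\}$ has $J=z(1-z)$. By eq.(\ref{eq:cost}), $z(1-z)\le\eta$. Thus,
\begin{equation}\label{eq:gap}
z\le2r<1/3\qquad\text{or}\qquad z\ge1-2r>2/3.
\end{equation}
The assumption on $f_0$ excludes the second case.

Partition $\X$ into finitely many cells on which all members of $V$ are constant. Consider the zero-sum game in which one player chooses $h$, constant on cells, and the other chooses a distribution $P$ on $V$. The first player pays $\E_{f\sim P}[\dist(h,f)-\lambda c(f)]$. By the minimax theorem, there is a saddle point $(h,P)$. Let $\Delta$ be the value of the game. We must show that $\Delta\le0$, so suppose that $\Delta>0$.

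Let $s(f)=\dist(h,f)$. On the support of $P$,
\begin{equation}\label{eq:equal}
s(f)=\lambda c(f)+\Delta\le r+\Delta.
\end{equation}
For a cell $C$ and a sign $\sigma$, define an index $i=(C,\sigma)$ with
\[
\nu_i=\D(C)\,\frac{1+\sigma h(C)}{2},\qquad A_i=\{f\in\operatorname{supp}P:f(C)\ne\sigma\}.
\]
Discard the indices of weight zero. Then $\sum_i\nu_i=1$ and $\sum_i\nu_i\I_{A_i}=s$. Since $h$ is a best response to $P$, it predicts only majority labels of $P$. Hence $P(A_i)\le1/2$ for all $i$.

For $i=(C,\sigma)$ and $k=(C',\sigma')$, the event $A_i\triangle A_k$ is $\{f(C)f(C')\ne\sigma\sigma'\}$. If it has probability $t$, then
\[
\frac{1-|G_P(C,C')|}{2}=\min(t,1-t)=t-[2t-1]_+.
\]
Also, $\sum_{i,k}\nu_i\nu_k\I_{A_i\triangle A_k}=2s(1-s)$. Lemma~\ref{lem:key} with $b=r+\Delta$ now gives
\[
J(P)\ge\E_P[2s(1-s)]-2(r+\Delta)\E_P[s]\ge2(1-2r-2\Delta)\,\E_P[s].
\]
On the other hand, eq.(\ref{eq:cost}), eq.(\ref{eq:equal}) and $1/\lambda=2(1-2r)$ give
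\[
J(P)\le2(1-2r)(\E_P[s]-\Delta).
\]
Comparing the two bounds and dividing by $\Delta$, we get $\E_P[s]\ge1/2-r>1/3$. But $h$ does at least as well against $P$ as $f_0$ does, so $\E_P[s]<1/3$ by eq.(\ref{eq:gap}). This is a contradiction.
\end{proof}

The theorem also applies directly to clustering. Suppose that all pairs among $n$ items are compared, and that at most $\eta\binom n2$ answers are wrong, where $\eta<2/9$. Take $\D$ uniform and declare every item similar to itself. Let $c(f)$ be the fraction of the $n^2$ ordered pairs that contradict $f$, and let $V$ contain the partitions with $c(f)\le\eta$, with signs aligned to one of them. We obtain a random partition that misplaces at most $r(\eta)n$ items in expectation.

\subsection{Learning From Finitely Many Pairs}
The classifier in Theorem~\ref{thm:center} depends on $\D$ and need not belong to a small class. We therefore compute it only on a finite set of points that includes the test point, and we average over prefixes of the sample. This conversion and its analysis by two martingales follow \citet{adenali23} and \citet{dughmi24}. In Algorithm~\ref{algo}, $\dist_M$ is $\dist$ under the uniform distribution on a finite multiset $M$.

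\begin{algorithm}[h]
\caption{CeNiP}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: Triples $(\x_i,\x_i',\tilde\tau_i)_{i=1}^{2n}$, noise bound $\eta$, tolerance $\alpha$
\STATE Set $\bar\eta=\eta+2\alpha$ and $c(f)=\alpha+\frac1n\,|\{i\le n:f(\x_i)f(\x_i')\ne\tilde\tau_i\}|$.
\STATE Choose $f_0\in\F$ with $c(f_0)\le\bar\eta$. If there is none, output $h=0$.
\STATE Set $V=\{f\in\F\cup(-\F):c(f)\le\bar\eta,\ \sum_{i\le n}f(\x_i)f_0(\x_i)\ge0\}$.
\STATE Let $\bu_1,\ldots,\bu_{2n}$ be the examples in the last $n$ pairs.
\STATE For a finite multiset $M$, let $H_M:M\to[-1,1]$ be the least-norm minimizer of the convex function $\Gamma_M(H)=\sup_{f\in V}\,[\dist_M(H,f)-\lambda(\bar\eta)c(f)]$.
\STATE For $n<t\le2n$, set $h_t(\x)=H_{\{\bu_1,\ldots,\bu_{t-1},\x\}}(\x)$.
\STATE \textbf{Output}: $h=\frac1n\sum_{t=n+1}^{2n}h_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
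There are universal constants $C_0,C_1$ such that the following holds. Let $\delta\in(0,1)$ and $\alpha=C_0\sqrt{(d+\log(1/\delta))/n}$. Suppose that $\eta^*\le\eta$ and $\eta+2\alpha<2/9$. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{algo} satisfies
\[
\err(h)\le\frac{\eta^*}{1+\sqrt{1-4\eta}}+C_1\alpha\le r(\eta)+C_1\alpha.
\]
\end{theorem}
\begin{proof}
We use the following standard facts \citep{boucheron05}. A class of VC dimension $O(d)$ has Rademacher complexity $O(\sqrt{d/n})$ on $n$ points and has finite $L_1$ covers at every scale. The complexity bound is preserved by convex hulls and by coordinatewise $1$-Lipschitz maps. For a $[-1,1]$-valued class satisfying it, all empirical means are within $O(\sqrt{(d+\log(1/\delta))/n})$ of their expectations with probability at least $1-\delta$.

The functions $(\x,\x')\mapsto f(\x)f(\x')$ form a class of VC dimension $O(d)$, and each $G_P$ lies in its convex hull. Let $\hat J$ be the empirical version of $J$ on the first $n$ pairs. For $C_0$ large enough, the following hold together with probability at least $1-\delta/2$.
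\begin{enumerate}
\item[(i)] $J(P)\le\hat J(P)+\alpha$ for every finitely supported $P$ on $\F\cup(-\F)$.
\item[(ii)] For any two members of $\F\cup(-\F)$, the empirical distance on $\x_1,\ldots,\x_n$ is within $\alpha$ of the true distance.
\item[(iii)] $c(f^*)\le\eta^*+2\alpha$.
\end{enumerate}
We condition on the first $n$ triples and assume (i)--(iii). By (iii), $f_0$ exists, and $V$ contains some $f^\circ\in\{f^*,-f^*\}$. Write $\bar\lambda=\lambda(\bar\eta)$.

The observation preceding Theorem~\ref{thm:center} gives $\hat J(P)\le\E_P[c(f)]-\alpha$. With (i), this proves eq.(\ref{eq:cost}) for all finitely supported $P$ on $V$. Hence eq.(\ref{eq:gap}) holds, at rate $\bar\eta$, for all $f\in V$. Its second case is excluded by (ii), since $\alpha<1/6$.

Partition $V$ into finitely many parts, each of diameter at most $\alpha$, on which $c$ varies by at most $\alpha$. Apply Theorem~\ref{thm:center} to $f_0$ and one member of each part. We obtain a randomized classifier $h^\circ$ with
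\begin{equation}\label{eq:hcirc}
\dist(h^\circ,f)-\bar\lambda c(f)\le2\alpha\qquad\text{for all }f\in V.
\end{equation}

Let $M_t=\{\bu_1,\ldots,\bu_t\}$ as a multiset, and let $\ell_t=(1-H_{M_t}(\bu_t)f^\circ(\bu_t))/2\in[0,1]$. All sums below are over $n<t\le2n$. Each of the next three inequalities holds with probability at least $1-\delta/6$.

First, $\E[\ell_t\mid\bu_1,\ldots,\bu_{t-1}]=\dist(h_t,f^\circ)$. Azuma's inequality gives
\[
\dist(h,f^\circ)\le\frac1n\sum_t\ell_t+O(\alpha).
\]
Second, let $\mathcal G_t$ be the $\sigma$-field generated by $M_t,\bu_{t+1},\ldots,\bu_{2n}$. These decrease with $t$, and $\ell_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability and the definition of $H_{M_t}$, we have $\E[\ell_t\mid\mathcal G_t]=\dist_{M_t}(H_{M_t},f^\circ)\le\bar\lambda c(f^\circ)+\Gamma_{M_t}(h^\circ)$. Azuma's inequality in reverse time gives
\[
\frac1n\sum_t\ell_t\le\bar\lambda c(f^\circ)+\frac1n\sum_t\Gamma_{M_t}(h^\circ)+O(\alpha).
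\]
Third, eq.(\ref{eq:hcirc}) and the Rademacher bound for $\{h^\circ f:f\in V\}$ give $\E[\Gamma_{M_t}(h^\circ)]\le O(\alpha)$. Changing one of the $2n$ points changes each $\Gamma_{M_t}(h^\circ)$ by at most $1/n$. McDiarmid's inequality gives
\[
\frac1n\sum_t\Gamma_{M_t}(h^\circ)\le O(\alpha).
\]
Combining these with (iii), we get $\err(h)\le\bar\lambda\eta^*+O(\alpha)$. Finally, $\lambda$ is Lipschitz on $[0,2/9]$, so $\bar\lambda\le\lambda(\eta)+O(\alpha)$.
\end{proof}

Thus, for $\epsilon<2/9-\eta$, error $r(\eta)+\epsilon$ is reached with $O((d+\log(1/\delta))/\epsilon^2)$ pairs. A loose noise bound costs little. Even when it is run with $\eta$ close to $2/9$, CeNiP has error at most $\frac34\eta^*+O(\alpha)$, where $\eta^*$ is the actual rate.

\section{Limits of Robust Learning}\label{sec:lower}
All our lower bounds come from families of targets that produce identical data. A \emph{$(\rho,\gamma)$-family} consists of a distribution $\D$ on a finite set, classifiers $f_1,\ldots,f_L$ and a function $k:\X\times\X\to[-1,1]$ such that
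\[
\E[k(\x,\x')f_j(\x)f_j(\x')]=\rho\ \text{ for all }j,\qquad \frac1L\sum_{j=1}^L|\langle h,f_j\rangle|\le\gamma\ \text{ for all }h:\X\to[-1,1].
\]

\begin{lemma}\label{lem:family}
If $\rho\ge0$ and a $(\rho,\gamma)$-family exists, then $\Opt\big(\frac{1-\rho}2\big)\ge\frac{1-\gamma}2$.
\end{lemma}
\begin{proof}
Choose the target uniformly from $f_1,\ldots,f_L$. For target $f_j$, use the flip probabilities $\eta_{\x,\x'}=(1-k(\x,\x')f_j(\x)f_j(\x'))/2$. Their average is $(1-\rho)/2$, and $\E[\tilde\tau\mid\x,\x']=k(\x,\x')$ for every $j$. Thus, the output of any learner is independent of the target. Its expected error is at least $(1-\gamma)/2$, for every sample size and even if $\D$ is known.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
{\bf Part (a).} Theorem~\ref{thm:sample} with $\delta=1/n$ gives $\Opt(\eta)\le r(\eta)$. For the converse, write $r=r(\eta)$ and take two points of masses $2r$ and $1-2r$. Let $f_1=(1,1)$ and $f_2=(-1,1)$. Let $k$ be $1$ on the diagonal and $0$ elsewhere. Then $\rho=(2r)^2+(1-2r)^2=1-2\eta$. Since $(|a+b|+|a-b|)/2=\max(|a|,|b|)$, we can take $\gamma=1-2r$. Lemma~\ref{lem:family} gives $\Opt(\eta)\ge r$.

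\medskip\noindent{\bf The upper bound in (b) and (c).} We use the following result \citep[Theorem~4]{blanc26}. Suppose that a target belongs to a known class of finite VC dimension, and that its labels are flipped with arbitrary probabilities of average at most $\eta$. Then, for all $\epsilon,\delta>0$, some learner outputs a randomized classifier whose error against the target is at most $\eta+\epsilon$, with probability at least $1-\delta$. Its sample size does not depend on the distribution.

Apply this on $\X\times\X$ to the class of functions $f(\x)f(\x')$, and let $g(\x,\x')\in[-1,1]$ be the output. Draw a fresh pivot $\x_0\sim\D$ and return $h=g(\cdot,\x_0)$. Then $\err(h)\le\dist(h,f^*(\x_0)f^*)$. The average of the right side over $\x_0$ is the error of $g$. Hence $\Opt(\eta)\le\eta$.

\medskip\noindent{\bf The lower bound in (b).} It suffices to give a $(\rho,\rho)$-family with $\rho=1-2\eta$ for each listed rate.

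Let $q\ge3$ be odd, and let $\D$ be uniform on $\mathbb Z/2q\mathbb Z$. For $j$ in this set, let $f_j(x)=\sgn\cos(\pi(x-j)/q)$, and let $k(x,x')=f_x(x')$. If $|x-j|\le q$, then $\langle f_x,f_j\rangle=1-2|x-j|/q$, which has the sign $f_j(x)$. Therefore,
\[
\rho=\E_x|\langle f_x,f_j\rangle|=\frac1q\sum_{|i|\le(q-1)/2}\left(1-\frac{2|i|}q\right)=\frac{q^2+1}{2q^2}.
\]
Given $h$, let $a_j=\langle h,f_j\rangle$. Then $a_{j+q}=-a_j$ and $|a_{j+1}-a_j|\le2/q$. After a rotation, we may assume that $a_0\le0\le a_1$. It follows that $|a_i|+|a_{1-i}|\le(4i-2)/q$ for $i\ge1$. Taking $i=1,\ldots,(q-1)/2$ covers $q-1$ consecutive indices. The remaining term in a period of $|a_j|$ is at most $1$. So the average of $|a_j|$ is at most
\[
\frac1q\left(\frac{(q-1)^2}{2q}+1\right)=\frac{q^2+1}{2q^2}=\rho.
\]
This handles $\eta=(1-q^{-2})/4$.

Next, let $L=2m+1$, and let $\D$ be uniform on $\{\pm1\}^L$. Let $f_j(\x)=x_j$ and $k(\x,\x')=\sgn(\sum_ix_ix_i')$. By symmetry,
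\[
\rho=\frac1L\,\E\Big|\sum_ix_i\Big|=\binom{2m}{m}4^{-m}.
\]
Given $h$, choose signs $\sigma_j$ with $\sigma_j\langle h,f_j\rangle\ge0$. Then $\frac1L\sum_j|\langle h,f_j\rangle|\le\frac1L\E|\sum_j\sigma_jx_j|=\rho$. This handles the second sequence.

\medskip\noindent{\bf The lower bound in (c).} Let $\eta_0\le\eta$ be one of the rates in (b). Put $\rho_0=1-2\eta_0$, $\rho=1-2\eta$ and $t=\sqrt{\rho/\rho_0}$. Take the $(\rho_0,\rho_0)$-family and multiply its masses by $t$. Add $n$ new points of mass $(1-t)/n$ each, and extend every classifier to them in all possible ways. Set $k=0$ on the pairs that contain a new point.

By the Cauchy--Schwarz inequality, the new points contribute at most $n^{-1/2}$ to the average of $|\langle h,f_j\rangle|$. So we have a $(\rho,\,t\rho_0+n^{-1/2})$-family. Also, $t\rho_0=\sqrt{\rho\rho_0}\le(\rho+\rho_0)/2$. Letting $n\to\infty$ in Lemma~\ref{lem:family} gives $\Opt(\eta)\ge(\eta+\eta_0)/2$.

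The rates in (b) start at $2/9$ and approach $1/2$. The largest gap between them is $5/16-1/4=1/16$. Thus, we can choose $\eta_0\ge\eta-1/16$, and (c) follows.
\end{proof}

The family with $q=3$ explains the jump. Up to signs, it has three equally large groups of examples, and the annotator declares every two of the groups dissimilar. This is impossible with two classes. Merging any two groups explains the data at noise rate $2/9$. No choice of class names makes the three explanations pairwise positively correlated. Below $2/9$, eq.(\ref{eq:gap}) and the triangle inequality show that such a choice always exists.

\section{Analysis of Symmetric Loss Functions}
RoLNiP minimizes the noisy SD risk
\[
R_L^\eta(f)=\frac12\,\E\big[L(f(\x),\tilde\tau)+L(f(\x'),\tilde\tau)\big],\qquad L(z,t)=\frac{\pi_+l(z,t)-\pi_-l(z,-t)}{\pi_+-\pi_-},
\]
where $l(z,1)+l(z,-1)=K$. The 0-1, ramp, sigmoid and probit losses have the form $l(z,t)=\frac K2(1-t\varphi(z))$, where $\varphi(z)$ has the sign of $z$. Such losses tolerate uniform noise \citep{rolnip}. Under non-uniform noise, their error can be far from optimal.

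\begin{proposition}\label{prop:sym}
Let $l$ have the above form. Let $\mu=\pi_+-\pi_-\in(0,1)$, $0<\eta\le\mu/4$ and $\frac{2\eta}{3\mu}\le e<\frac\eta\mu$. There is a problem on three points, with these priors and noise rate $\eta$, in which the minimizer of $R_L^\eta$ over all $\{\pm1\}$-valued classifiers has error $e$.
\end{proposition}
\begin{proof}
Take points $\x_1,\x_2,\x_3$ with masses $e,\pi_+-e,\pi_-$ and labels $+1,+1,-1$. Flip only the pairs $(\x_1,\x_2)$ and $(\x_2,\x_1)$, each with probability
\[
\frac{\eta}{2e(\pi_+-e)}\le\frac{3\mu/2}{1/2+\mu}\le1.
\]
The noise rate is $\eta$. The values of $\E[\tilde\tau\mid\x]$ at the three points are
\[
\mu-\frac\eta e<0,\qquad \mu-\frac{\eta}{\pi_+-e}>0,\qquad -\mu<0.
\]
We have $L(z,t)=\frac K2(1-t\varphi(z)/\mu)$, and so $R_L^\eta(f)=\frac K2\big(1-\E[\tilde\tau\varphi(f(\x))]/\mu\big)$. The minimizer predicts the sign of $\E[\tilde\tau\mid\x]$. It is wrong exactly at $\x_1$, which has mass $e<1/4$.
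\end{proof}

Table~\ref{tab} compares the methods. For small $\eta$, the error of SD risk minimization can exceed the optimum by a factor close to $2/|\pi_+-\pi_-|$.

\begin{table}[h]
\caption{Worst-Case Error in the Large-Sample Limit, for $\eta<2/9$}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Method & Error\\
\midrule
SD risk with a symmetric loss (if $\eta\le|\pi_+-\pi_-|/4$) & at least $\eta/|\pi_+-\pi_-|$\\
Pairwise 0-1 risk minimization & at most $(1-\sqrt{1-4\eta})/2$\\
Robust similarity learning with a pivot & at most $\eta$\\
CeNiP (optimal among all learners) & exactly $(1-\sqrt{1-4\eta})/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We measured the label error caused by arbitrary noise in pairwise comparisons. It is exactly $(1-\sqrt{1-4\eta})/4$ for $\eta<2/9$, and CeNiP attains it with a number of pairs linear in the VC dimension. At $\eta=2/9$, it jumps to $\eta$, which is the optimal error for noisy class labels. We did not determine its exact value between the rates listed in Theorem~\ref{thm:main}(b). Our guarantees are statistical, and we make no claim about the running time of CeNiP. It also remains open whether a single learner can attain $r(\eta^*)$ for every $\eta^*<2/9$ without being told the rate.

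\end{document}
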